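\documentclass[letterpaper,11pt]{article}

\usepackage{amsmath,amsfonts,amssymb,amsthm}

\theoremstyle{plain} \newtheorem{thm}{Theorem}
\theoremstyle{plain} \newtheorem{lemma}[thm]{Lemma}

\newcommand{\sub}{\subseteq}
\newcommand{\sm}{\setminus}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\gl}{\lambda}
\newcommand{\go}{\omega}
\newcommand{\gO}{\Omega}
\newcommand{\Bin}{\mathrm{Bin}}
\newcommand{\one}{\mathbf{1}}

\title{Disjoint Occurrence of Many Events,\\ Without Monotonicity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Given events in a finite product probability space, let $X$ be the largest number of them that occur disjointly, and let $Y$ count independent events with the same probabilities. Baron and Kahn proved that $Y$ stochastically dominates $X$ if the events are increasing and the factors are positively associated. We show that for \emph{arbitrary} events, $X$ is dominated by $Y$ conditioned to be at least its mean, and $\Pr(X\ge r)\le 2\Pr(Y\ge r)$ for every $r$. The constant 2 is best possible. It improves to $1+o(1)$ as $\Pr(Y\ge r)\to0$, and to $1+\beta$ if the Baron--Kahn hypotheses hold after deleting events whose probabilities sum to $\beta$.
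\end{abstract}

\section{Introduction}

This note shows that a theorem of Baron and Kahn \cite{BaK} on disjoint occurrence of monotone events holds for all events, at the cost of a factor that is never more than 2 and tends to 1 far out in the tail.

We first fix some terminology. For real random variables, $X\preccurlyeq Y$ (\emph{stochastic domination}) means that $\Pr(X\ge r)\le\Pr(Y\ge r)$ for every $r$. A subset of a poset is \emph{increasing} if it is closed upward, and a probability measure on a poset is \emph{positively associated} (PA) if any two increasing events are nonnegatively correlated. We use $[n]=\{1,\ldots,n\}$ and $x^+=\max\{x,0\}$, and logarithms are natural.

Throughout, $(\gO,\mu)=\prod_{i=1}^n(\gO_i,\mu_i)$ is a product of finite probability spaces. A set $S\sub[n]$ \emph{witnesses} $A\sub\gO$ at $\go$ if $A$ contains every point that agrees with $\go$ on $S$. Events $A_j$ ($j\in I$) \emph{occur disjointly} at $\go$ if they have pairwise disjoint witnesses at $\go$, and $\square_{j\in I}A_j$ is the set of such $\go$. The basic fact about this notion is
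\begin{equation}\label{BKR}
\Pr(A\square B)\le\Pr(A)\Pr(B),
\end{equation}
which is due to van den Berg and Kesten \cite{BK} for increasing $A,B\sub\{0,1\}^n$ and to Reimer \cite{Reimer} for all $A,B\sub\gO$.

Given $A_1,\ldots,A_k\sub\gO$, put $p_j=\Pr(A_j)$ and
\[
X=\max\{|I| : I\sub[k],\ \go\in\square_{j\in I}A_j\}.
\]
Let $Y=\sum Y_j$, where the $Y_j$ are independent Bernoullis with means $p_j$, and write $\gl$ and $\sigma^2$ for the mean and variance of $Y$. Call $M\sub[k]$ \emph{monotone} if the $\gO_i$ can be partially ordered so that every $\mu_i$ is PA and every $A_j$ with $j\in M$ is increasing. (Decreasing events are covered by reversing the orders, and linear orders show that $\emptyset$ is monotone.) The main theorem of \cite{BaK} is:
\begin{equation}\label{BaK}
\text{if $[k]$ is monotone, then } X\preccurlyeq Y.
\end{equation}
As noted there, the conclusion can fail for general events, so \eqref{BaK} has no verbatim extension along the lines of Reimer's theorem. Our main result says that the failure is always mild. To measure the distance from the hypothesis of \eqref{BaK}, set
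\[
\beta=\min\Big\{\sum_{j\notin M}p_j : M\text{ is monotone}\Big\}.
\]

\begin{thm}\label{main}
For arbitrary events $A_1,\ldots,A_k$ in a finite product probability space,
\begin{equation}\label{cond}
X\preccurlyeq (Y\mid Y\ge\gl).
\end{equation}
Moreover, for each $r\in[k]$, with $T=\Pr(Y\ge r)$,
\begin{equation}\label{two}
\Pr(X\ge r)\le\frac{T}{\Pr(\Bin(k,r/k)\ge r)}\le 2T,
\end{equation}
and, if $0<T<1$,
\begin{equation}\label{eps}
\Pr(X\ge r)\le\Big(1+\min\Big\{\beta,\ \frac{2}{\log(1/T)}\Big\}\Big)\,T.
\end{equation}
If $r=\gl+t$ with $t>0$, then also
\begin{equation}\label{var}
\Pr(X\ge r)\le(1+\sigma^2/t^2)\,T.
\end{equation}
\end{thm}

\bigskip\noindent\textbf{\emph{Remarks.}}
\begin{itemize}
\item[(i)] The case $\beta=0$ of \eqref{eps} is the Baron--Kahn theorem. (We use that theorem in proving the bound involving $\beta$, and nowhere else.) The case $r=k$ of \eqref{two} is Reimer's inequality for $k$ events, $\Pr(\square_{j\in[k]}A_j)\le\prod p_j$; see \cite{AGH}.

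\item[(ii)] The first inequality in \eqref{two} is attained whenever $r$ divides $k$. Let $k=rm$, give $\gO=[m]^r$ the uniform measure, and take the $k$ events $\{\go_i=a\}$. Then $X=r=\gl$ everywhere, while $Y\sim\Bin(k,r/k)$. With $m=2$ and $r\to\infty$ we have $T\to1/2$, so the constant 2 is best possible even on the uniform cube. The same example shows that the condition $Y\ge\gl$ in \eqref{cond} cannot be relaxed to $Y\ge\gl-1$.

The coefficient of $\beta$ in \eqref{eps} is also best possible. If $A_1$ has small probability $\delta$ and $A_2$ is its complement, in a space with one factor, then $\beta\le\delta$ and $\Pr(X\ge1)/\Pr(Y\ge1)=1/(1-\delta+\delta^2)$.

\item[(iii)] Some loss is unavoidable at every level $1\le r<k$. On the uniform cube $\{0,1\}^{k-1}$ let $N=\sum\go_i$, $A_i=\{\go_i=1\}$ for $i<k$, and $A_k=\{N<r\}$. When $A_k$ occurs it is witnessed by the zeros of $\go$, so
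\begin{align*}
\Pr(X\ge r)&=\Pr(N\ge r)+\Pr(N=r-1)\\
&>\Pr(N\ge r)+p_k\Pr(N=r-1)=\Pr(Y\ge r).
\end{align*}
We do not know whether the rate $1/\log(1/T)$ in \eqref{eps} is optimal.

\item[(iv)] For arbitrary events, the closest earlier result we know is \cite[Theorem 3]{BaK}: for $t\ge0$,
\begin{equation}\label{Chernoff}
\Pr(X\ge\gl+t)\le\exp[-\gl\varphi(t/\gl)],\qquad\varphi(x)=(1+x)\log(1+x)-x.
\end{equation}
Its proof combines \eqref{BKR} with a moment argument of Janson \cite{Janson}. Exponential moments can also be compared through the functional form of \eqref{BKR} due to Goldstein and Rinott \cite{GR}. These methods bound the tail of $X$ by a moment estimate for the tail of $Y$, whereas Theorem~\ref{main} uses the tail of $Y$ itself. The gain can be an arbitrarily large factor. For example, if $\sigma\to\infty$ and $t/\sigma\to x>0$, then the bound in \eqref{Chernoff} is at least $e^{-x^2/2}-o(1)$, while $T$ tends to the normal tail at $x$, which is less than $e^{-x^2/2}/(x\sqrt{2\pi})$. (The recent refinements of the BK inequality in \cite{CT,Tesio} go in another direction and concern increasing events.)
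\end{itemize}

\bigskip
If tail probabilities are replaced by expectations of nondecreasing convex functions, nothing at all is lost, and this is so for many statistics other than cardinality. Let $H$ be a matrix over a field, with its columns divided into blocks $H_1,\ldots,H_k$. For $I\sub[k]$, let $\nu(I)$ be the nullity (number of columns minus rank) of the submatrix formed by the blocks indexed by $I$.

\begin{thm}\label{null}
For $\nu$ as above and arbitrary events $A_1,\ldots,A_k$ in a finite product probability space, let
\[
X^\nu=\max\{\nu(I):\go\in\square_{j\in I}A_j\},\qquad Y^\nu=\nu(\{j:Y_j=1\}).
\]
Then $\E\psi(X^\nu)\le\E\psi(Y^\nu)$ for every nondecreasing convex $\psi:\mathbb{R}\to\mathbb{R}$.
\end{thm}

If $H=0$ and $H_j$ has $w_j$ columns, then $\nu(I)=\sum_{j\in I}w_j$, so the theorem covers weighted counts. In particular $\E\psi(X)\le\E\psi(Y)$, and exponential $\psi$ recover \eqref{Chernoff}. If $H$ is the incidence matrix over $\F_2$ of a graph with edge set $[k]$, then $\nu(I)$ is the dimension of the cycle space of $I$. The case $k=2$, $H=(1\ \ 1)$ is \eqref{BKR}.

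\bigskip\noindent\textbf{\emph{Note on Sources.}} Replacing one variable at a time by an independent copy is the method of Shao's convex comparison for negatively associated sums \cite{Shao}. The summation over $j$ in Lemma~\ref{key} is a form of the size biasing familiar from the Stein--Chen method \cite{BHJ}, which Daly \cite{Daly} uses for convex comparisons with Poisson and binomial laws. Passing from a convex comparison to a tail comparison by log-concavity, as in Bentkus \cite{Bentkus}, costs a factor $e$; Lemma~\ref{key} is what gives 2 and $1+o(1)$ here. The proof of Theorem~\ref{null} builds on Reimer's idea \cite{Reimer} of attaching linearly independent tensor products to the points at which events occur disjointly.

\section{Proofs}

The proof of Theorem~\ref{main} is an induction involving all subfamilies of the events, so we need notation for these. For $J\sub[k]$ let $X_J$, $Y_J$ and $\gl_J$ be the analogues of $X$, $Y$ and $\gl$ for the events indexed by $J$. For each $\go$ choose a set $I_J=I_J(\go)\sub J$ of size $X_J(\go)$ whose events occur disjointly at $\go$. We write $J-j$ for $J\sm\{j\}$, and take the $Y_j$ to be independent of $\go$. Reimer's inequality enters through the next lemma.

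\begin{lemma}\label{del}
For $j\in J\sub[k]$ and each integer $s\ge0$,
\begin{align}
\Pr(j\in I_J,\ X_J>s)&\le p_j\Pr(X_{J-j}\ge s),\label{d1}\\
\E(X_J-s)^+&\le\E(X_{J-j}-s)^++p_j\Pr(X_{J-j}\ge s).\label{d2}
\end{align}
\end{lemma}

\begin{proof}
Let $D=\{X_{J-j}\ge s\}$. Suppose that $j\in I_J$ and $X_J>s$ at $\go$, and choose disjoint witnesses $S_l$ for the $A_l$, $l\in I_J$. If $\go'$ agrees with $\go$ on $S=\bigcup_{l\ne j}S_l$, then each $S_l$ with $l\ne j$ still witnesses $A_l$ at $\go'$, so $\go'\in D$. Thus $S$ witnesses $D$ at $\go$, and $\go\in A_j\square D$. Now \eqref{d1} follows from \eqref{BKR}.

We always have $X_J\le X_{J-j}+1$, and $X_J=X_{J-j}$ if $j\notin I_J$. Hence
\[
(X_J-s)^+\le(X_{J-j}-s)^++\one\{j\in I_J,\ X_J>s\},
\]
and \eqref{d2} follows from \eqref{d1}.
\end{proof}

The main step is the following bound.

\begin{lemma}\label{key}
For each positive integer $r$ with $\Pr(Y<r)>0$,
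\[
\Pr(X\ge r)\le\Pr(Y\ge r)+\frac{\E(Y-r)^+-\E(X-r)^+}{\E[r-Y\mid Y<r]}.
\]
\end{lemma}

\begin{proof}
For $J\sub[k]$ and integers $s\ge0$, set
\begin{align*}
F_J(s)&=\Pr(X_J\le s), & f_J(s)&=s-\gl_J+\E(X_J-s)^+,\\
G_J(s)&=\Pr(Y_J\le s), & g_J(s)&=s-\gl_J+\E(Y_J-s)^+.
\end{align*}
Then $g_J(s)=\E(s-Y_J)^+\ge0$ (though $f_J(s)$ may be negative), and
\begin{equation}\label{step}
f_J(s+1)=f_J(s)+F_J(s),\qquad g_J(s+1)=g_J(s)+G_J(s).
\end{equation}

\medskip\noindent\emph{Claim.} \emph{For all $J$ and $s$, we have $f_J(s)G_J(s)\le g_J(s)F_J(s)$.}

\medskip\noindent\emph{Proof of Claim.} We use induction on $s$, treating all $J$ together. Since $X_J\le\sum_{j\in J}\one_{A_j}$, we have $f_J(0)\le0=g_J(0)$, which settles $s=0$.

Now fix $s\ge1$ and $J$, and abbreviate $f_J(s),g_J(s),F_J(s),G_J(s)$ to $f,g,F,G$. For $j\in J$ put
\[
x_j=F_{J-j}(s-1),\qquad y_j=G_{J-j}(s-1).
\]
By induction $f_{J-j}(s-1)\,y_j\le g_{J-j}(s-1)\,x_j$. Adding $x_jy_j$ to both sides and using \eqref{step} gives
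\[
f_{J-j}(s)\,y_j\le g_{J-j}(s)\,x_j.
\]
Next, \eqref{d2} and the corresponding identity for $Y_J$ say that
\[
f\le f_{J-j}(s)-p_jx_j,\qquad g=g_{J-j}(s)-p_jy_j.
\]
Combining the last two displays, we obtain
\begin{equation}\label{each}
fy_j\le gx_j\qquad(j\in J).
\end{equation}

We will sum these inequalities with weights $p_j$. By independence,
\[
\sum_{j\in J}p_jy_j=\sum_{j\in J}\Pr(Y_j=1,\ Y_J\le s)=\E[Y_J\one\{Y_J\le s\}]=sG-g.
\]
Since $|I_J|=X_J$, summing \eqref{d1} over $j$ gives
\[
\sum_{j\in J}p_j(1-x_j)\ge\E[X_J\one\{X_J>s\}]=f+\gl_J-sF,
\]
that is, $\sum_{j\in J}p_jx_j\le sF-f$. As $g\ge0$, it follows from \eqref{each} that
\[
f\cdot(sG-g)\le g\cdot(sF-f).
\]
Cancelling $fg$ and dividing by $s$ proves the Claim.

\medskip
Apply the Claim with $J=[k]$ and $s=r-1$, and add $\Pr(X<r)\Pr(Y<r)$ to both sides. By \eqref{step}, the result is
\[
f_{[k]}(r)\Pr(Y<r)\le g_{[k]}(r)\Pr(X<r).
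\]
With $b=\E[r-Y\mid Y<r]$ we have $g_{[k]}(r)=b\Pr(Y<r)$, and therefore $f_{[k]}(r)\le b\Pr(X<r)$. Subtracting,
\[
b\,\big(\Pr(X\ge r)-\Pr(Y\ge r)\big)\le g_{[k]}(r)-f_{[k]}(r)=\E(Y-r)^+-\E(X-r)^+.\qedhere
\]
\end{proof}

\bigskip
To apply Lemma~\ref{key}, write $T_s=\Pr(Y\ge s)$ for integers $s$ and, when $0<T_r<1$, put
\[
a_r=\E[Y-r\mid Y\ge r],\qquad b_r=\E[r-Y\mid Y<r].
\]
The lemma shows that $\Pr(X\ge r)=0$ if $T_r=0$, and that
\begin{equation}\label{ratio}
\Pr(X\ge r)\le(1+a_r/b_r)\,T_r\qquad\text{if }0<T_r<1.
\end{equation}

We need two classical facts about sums of independent Bernoullis. First, if $Y'$ is a sum of $k$ such variables and its mean is an integer $r$, then
\begin{equation}\label{median}
\Pr(Y'\ge r)\ge\Pr(\Bin(k,r/k)\ge r)\ge1/2.
\end{equation}
The first inequality is due to Hoeffding \cite[Theorem 5]{Hoeffding}. The second holds because an integer mean of a binomial law is also its median \cite{JS}.

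Second, the support of $Y$ is an interval of integers on which $\pi_s=\Pr(Y=s)$ is log-concave (by Newton's inequalities). So $T_s/\pi_s=\sum_{i\ge0}\pi_{s+i}/\pi_s$ is nonincreasing on the support. Since $T_{s+1}/T_s=1-\pi_s/T_s$, it follows that
\begin{equation}\label{lc}
T_{s+1}/T_s\text{ is nonincreasing on }\{s:T_s>0\}.
\end{equation}
Hence $a_r=\sum_{i\ge1}T_{r+i}/T_r$ is nonincreasing in $r$. The same statement for $k-Y$ shows that $b_r$ is nondecreasing in $r$.

\begin{proof}[Proof of Theorem~\ref{main}]
We take the assertions in order.

\medskip\noindent\emph{Proof of \eqref{cond}.} Let $m=\lceil\gl\rceil$, so that $T_m=\Pr(Y\ge\gl)>0$. We must show that $\Pr(X\ge r)\le T_r/T_m$ for integers $r>m$, and may assume $T_r>0$. Then $Y$ takes values above its mean, hence also below it, so $T_m<1$. Since $m\ge\gl$,
\[
a_mT_m=\E(Y-m)^+\le\E(m-Y)^+=b_m(1-T_m).
\]
Thus $1+a_r/b_r\le1+a_m/b_m\le1/T_m$, and we conclude by \eqref{ratio}.

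\medskip\noindent\emph{Proof of \eqref{two}.} Let $c=\Pr(\Bin(k,r/k)\ge r)$. By \eqref{median}, $c\ge1/2$, so only the first inequality needs proof. If $\gl\ge r$, then multiplying each $p_j$ by $r/\gl$ produces a sum $Y'\preccurlyeq Y$ with mean $r$. So $T\ge c$ by \eqref{median}, and the bound is trivial.

Suppose $\gl<r$, so that $T<1$. If $T_{r+1}=0$, then Lemma~\ref{key} gives $\Pr(X\ge r)\le T$. Otherwise, for $\theta\ge1$, define $Y'$ by
\[
\Pr(Y'=s)=\theta^s\pi_s/\E\theta^Y.
\]
This is the law of a sum of independent Bernoullis with means $\theta p_j/(1-p_j+\theta p_j)$. Its mean is continuous in $\theta$, equals $\gl<r$ at $\theta=1$, and exceeds $r$ for large $\theta$. Choose $\theta$ so that $\E Y'=r$, and let $a',b',T'$ be the analogues of $a_r,b_r,T_r$ for $Y'$.

Reweighting a law on $\mathbb{R}$ by an increasing function cannot lower its mean. Applying this to the laws of $Y$ given $Y\ge r$ and given $Y<r$, we get $a_r\le a'$ and $b_r\ge b'$. Also $a'T'=b'(1-T')$, because $\E Y'=r$. Therefore, by \eqref{median},
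\[
1+a_r/b_r\le1+a'/b'=1/T'\le1/c,
\]
and \eqref{ratio} gives \eqref{two}.

\medskip\noindent\emph{Proof of \eqref{eps}.} We begin with the bound involving $\beta$. Let $M$ be a monotone set attaining $\beta$, and put $W=Y-Y_M$. Inequality \eqref{d2} can be written
\[
\E(X_J-s)^+\le\E(X_{J-j}+Y_j-s)^+.
\]
In this form it holds for negative integers $s$ too, by the case $s=0$. Apply it to the indices $j\notin M$ one after another, conditioning each time on the Bernoullis already introduced. This gives $\E(X-r+1)^+\le\E(X_M+W-r+1)^+$. Since $X\ge X_M$, we have
\[
\Pr(X\ge r)=\E(X-r+1)^+-\E(X-r)^+\le\E h(X_M,W),
\]
where, for $w\ge0$,
\[
h(x,w)=(x+w-r+1)^+-(x-r)^+=\min\{(x+w-r+1)^+,\ w+1\}.
\]
Now $h$ is nondecreasing in $x$, $X_M\preccurlyeq Y_M$ by \eqref{BaK}, and $W$ is independent of both $X_M$ and $Y_M$. Hence
\[
\Pr(X\ge r)\le\E h(Y_M,W)=T+\E(Y-r)^+-\E(Y_M-r)^+.
\]
Adding a new index $j$ to a set $J$ increases $\E(Y_J-r)^+$ by $p_j\Pr(Y_J\ge r)\le p_jT$. So the right side is at most $(1+\beta)T$.

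For the other bound, let $L=\log(1/T)$. In view of \eqref{two} we may assume $L>2$, and by \eqref{ratio} it suffices to show $a_r/b_r\le2/L$. We may also assume $T_{r+1}>0$, since otherwise $a_r=0$. Then $r$ is in the support of $Y$, so $T_{r+1}/T_r=e^{-\kappa}$ with $\kappa>0$. By \eqref{lc}, $T_{r+i}\le Te^{-\kappa i}$ for all integers $i$, of either sign. It follows that $a_r\le\sum_{i\ge1}e^{-\kappa i}\le1/\kappa$, and that
\begin{align*}
b_r\ge\E(r-Y)^+=\sum_{i\ge0}(1-T_{r-i})&\ge\sum_{i\ge0}(1-Te^{\kappa i})^+\\
&\ge\int_0^{L/\kappa}(1-Te^{\kappa x})\,\mathrm{d}x=\frac{L-1+T}{\kappa}.
\end{align*}
Thus $a_r/b_r\le1/(L-1)\le2/L$.

\medskip\noindent\emph{Proof of \eqref{var}.} Here $T<1$, and we may assume $T>0$. We have $b_r\ge\E(r-Y)=t$, and
\[
t\,a_rT=t\,\E(Y-r)^+\le\E[(Y-\gl)(Y-r)^+]=\sum_jp_j(1-p_j)\Pr(Y-Y_j\ge r)\le\sigma^2T.
\]
So $a_r/b_r\le\sigma^2/t^2$, and \eqref{ratio} applies once more.
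\end{proof}

\bigskip
The proof of Theorem~\ref{null} is independent of the above and does not use \eqref{BKR}. We build a family of linear maps, bound the nullity of a generic member from below, and compute the nullities of some special members, which can only be larger.

\begin{proof}[Proof of Theorem~\ref{null}]
Extending the field does not change $\nu$, so we may work over an infinite field $\F$.

It suffices to prove $\E X^\nu\le\E Y^\nu$ for every $H$. Indeed, since $\F$ is infinite, there is a linear functional that does not vanish identically on any of the finitely many nonzero kernels of the submatrices under consideration. Appending it to $H$ as a new row replaces $\nu$ by $(\nu-1)^+$. Iterating, $(\nu-s)^+$ is again a nullity function for each integer $s\ge0$. Finally, on any finite interval $\{0,1,\ldots,N\}$, the function $\psi$ is a constant plus a nonnegative combination of the functions $(x-s)^+$.

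We may also assume that $\gO=[q]^n$ with the uniform measure. For both expectations are continuous in the $\mu_i$, so we may suppose that all their atoms are positive multiples of $1/q$. We then pull the events back along maps $[q]\to\gO_i$ carrying the uniform measure to $\mu_i$. This preserves the $p_j$, and witnesses remain witnesses.

Regard the blocks as maps $H_j:\F^{w_j}\to\F^d$. Let $V=(\F^q)^{\otimes n}$, with standard basis $e_\go=e_{\go_1}\otimes\cdots\otimes e_{\go_n}$, and let $U_j$ be the span of $\{e_\go:\go\in A_j\}$. For a family $\gamma=(\gamma_{j,i})_{j\in[k],\,i\in[n]}$ of $q\times q$ matrices, put $\Gamma_j=\gamma_{j,1}\otimes\cdots\otimes\gamma_{j,n}$ and define
\[
\Phi_\gamma:\bigoplus_{j=1}^k(U_j\otimes\F^{w_j})\to V\otimes\F^d,\qquad(z_j)_j\mapsto\sum_j(\Gamma_j\otimes H_j)z_j.
\]

\medskip\noindent\emph{Claim.} \emph{For every $\gamma$, we have $\dim\ker\Phi_\gamma\ge\sum_{\go\in\gO}X^\nu(\go)$.}

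\medskip\noindent\emph{Proof of Claim.} For each $\go$ choose a set $I(\go)$ attaining $X^\nu(\go)$, and disjoint witnesses $S_j(\go)$ for the $A_j$, $j\in I(\go)$. Let $c(\go,i)=j$ if $i\in S_j(\go)$, and let $c(\go,i)=1$ if $i$ is in none of these witnesses. Set
\[
u_\go=\bigotimes_{i=1}^n\gamma_{c(\go,i),i}\,e_{\go_i}\in V.
\]
Consider three polynomials in the entries of $\gamma$:
\begin{itemize}
\item[$\circ$] the product of the determinants of all the $\gamma_{j,i}$;
\item[$\circ$] the determinant of the $q^n$ vectors $u_\go$;
\item[$\circ$] a minor of $\Phi_\gamma$ of largest order among those not identically zero (the empty minor being 1).
\end{itemize}
None is the zero polynomial; for the second, this is because $u_\go=e_\go$ when every $\gamma_{j,i}$ is the identity. So there is a $\gamma$ at which none of them vanishes. This $\gamma$ maximizes the rank of $\Phi_\gamma$, so it is enough to prove the Claim for this $\gamma$.

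If $j\in I(\go)$, then $\Gamma_j^{-1}u_\go$ is a tensor product whose $i$th factor is $e_{\go_i}$ for each $i\in S_j(\go)$. It is therefore a combination of vectors $e_{\go'}$ with $\go'$ agreeing with $\go$ on $S_j(\go)$, and so lies in $U_j$.

Let $N_\go$ be the space of $\alpha=(\alpha_j)_j\in\bigoplus_j\F^{w_j}$ such that $\sum_jH_j\alpha_j=0$ and $\alpha_j=0$ for $j\notin I(\go)$. Its dimension is $X^\nu(\go)$. By the preceding paragraph,
\[
(\alpha^\go)_{\go\in\gO}\ \mapsto\ \Big(\sum_\go\Gamma_j^{-1}u_\go\otimes\alpha^\go_j\Big)_{j\in[k]}
\]
maps $\bigoplus_\go N_\go$ into the domain of $\Phi_\gamma$. This linear map is injective, because the $u_\go$ are linearly independent. Its image lies in $\ker\Phi_\gamma$, because $\sum_\go u_\go\otimes\sum_jH_j\alpha_j^\go=0$. This proves the Claim.

\medskip
Now let the $\gamma_{j,i}$ be independent uniformly random permutation matrices. Then $\Gamma_je_\go=e_{\tau_j(\go)}$ for permutations $\tau_j$ of $\gO$. The map $\Phi_\gamma$ is the direct sum, over $x\in\gO$, of the submatrices of $H$ indexed by the sets $R_x=\{j:\tau_j^{-1}(x)\in A_j\}$. So the Claim gives
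\[
\sum_{\go\in\gO}X^\nu(\go)\le\sum_{x\in\gO}\nu(R_x).
\]
For each $x$ the points $\tau_j^{-1}(x)$, $j\in[k]$, are independent and uniform in $\gO$, so $R_x$ has the law of $\{j:Y_j=1\}$. Taking expectations and dividing by $q^n$ yields $\E X^\nu\le\E Y^\nu$.
\end{proof}

\end{document}
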